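# A derivative-free method with subquadratic storage and polynomial cost for symmetric monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of $n$ nonlinear equations whose Jacobian is symmetric, positive semidefinite and Lipschitz continuous, using only repeatable evaluations of the residual. Let $P\ge\log_2 n$ be such that $2^P$ bounds the Jacobian, its Lipschitz constant and the norm of a solution. We give a randomized method that, with probability at least $2/3$, reaches residual $2^{-P}$ using $(nP)^{O(1)}$ evaluations and $n^{4/3}P\log^{O(1)}(nP)$ bits of storage. Thus quadratic storage is not necessary for polynomial cost on this class. The main tool is a bound on the Hermite coefficients of convex functions. The polynomial has a large degree, and the result is theoretical.

*MSC:* 65H10; 90C25; 68Q25

*Keywords:* Derivative-free method; Limited storage; Monotone equations; Evaluation complexity

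## 1. Introduction

Our subject is the system
$$g(x)=0,\qquad x\in R^n, \tag{1.1}$$
where the Jacobian $J(x)$ is symmetric, positive semidefinite and Lipschitz continuous, and only values of $g$ are available. Equivalently, $g$ is the gradient of a smooth convex function. We ask how much storage is needed to solve (1.1) efficiently when it is very ill-conditioned and strongly nonlinear.

Quasi-Newton methods for symmetric systems [10] keep an $n\times n$ matrix. The spectral residual method [9] and the derivative-free conjugate gradient methods of Cheng, Xiao and Hu [6] were designed to avoid this, and keep only a few vectors. However, the known complexity bounds for gradient-type methods on convex problems are powers of the condition number or of the inverse accuracy. The ellipsoid method [16] depends only on the logarithms of these quantities, but it again stores a matrix.

Woodworth and Srebro [20] asked how the number of evaluations must grow when storage is reduced. For nonsmooth convex minimization, subquadratic storage is now known to cost at least a polynomial factor [3,5,14,15]. For feasibility problems given by a separation oracle, the cost is superpolynomial at high accuracy [1,21]. On the positive side, the method of [2] divides the storage by $p$ and raises the number of evaluations roughly to the power $p$. As far as we know, no method with storage $n^{2-c}$, $c>0$, was known to have polynomial cost, even for the smooth class above.

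We give such a method. Suppose that $2^P\ge n$ bounds $\|J(x)\|$, the Lipschitz constant of $J$ and the norm of a solution, and that evaluations are repeatable. Theorem 3.1 shows that $(nP)^{O(1)}$ evaluations and $n^{4/3}P\log^{O(1)}(nP)$ bits suffice to reach $\|g(x)\|\le2^{-P}$ with probability at least $2/3$. We do not reach linear storage, and we do not treat nonsymmetric Jacobians or nonsmooth functions.

The idea is to let $g$ itself store the preconditioner. We express the preconditioner through Jacobians at about $n$ points, and recompute its entries by finite differences whenever they are needed. The points are cheap to store because they lie in a few subspaces of very small dimension. The main work is to prove that the Jacobians on such a subspace have curvature in many independent directions.

Section 2 states the algorithm, Section 3 proves its convergence and bounds its cost, and Section 4 lists open questions.

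We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of singular values. We put $N=nP$ and $\ell=\ln N$. The letter $C$ denotes a sufficiently large absolute constant that may change at each occurrence, and poly denotes a quantity at most $N^C$. The letter $\xi$ denotes a standard Gaussian vector.

## 2. Algorithm

Let $g=\nabla f$ with $\min f=0$. As in simulated annealing [8,13], we use the probability densities $\pi_k\propto e^{-u_k}$, where
$$u_k(x)=2^{k-4P}f(x)+2^{-2P}\|x\|^2,\qquad k=0,1,\dots,12P.$$
Points are drawn from $\pi_k$ by the hit-and-run walk, in coordinates where the current preconditioner $H$ is the identity. Each step picks a random line through the current point and samples $\pi_k$ on that line.

Given a center $\bar x$, define the even convex function
$$F(y)=u_k(\bar x+y)+u_k(\bar x-y)-2u_k(\bar x).$$
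Its gradient costs two evaluations of $g$. Let $\nu_t$ be the norm with unit ball $\{F\le t\}$, and let $\varphi=\int_1^2\nu_t\,dt$. For $p\ne0$ put
$$M(p)=(I-pa^T)^T\,\nabla^2F(p)\,(I-pa^T),\qquad a=\frac{\nabla F(p)}{p^T\nabla F(p)}.$$
Differentiating $F(x/\nu_t(x))=t$ twice gives
$$\nabla^2\nu_t(x)=\frac{M(p)}{\nu_t(x)\,p^T\nabla F(p)},\qquad p=\frac{x}{\nu_t(x)}. \tag{2.1}$$

Each new preconditioner is a sum of terms $\omega M(p)$. It is never stored as a matrix. Its *record* consists of $\bar x$, a list of vectors and, for each term, the weight $\omega$ and the few coefficients that express $p$ through these vectors.

The following procedure finds points where the level curves of $F$ in a plane bend.

**Procedure 2.1.** Given $y,b\in R^n$, return nothing if their Gram determinant is below $2^{-CP}$. Otherwise put $\tilde F(v)=F(v_1y+v_2b)$. Choose uniformly $\vartheta\in[0,2\pi)$, an integer $j\in[-CP,CP]$ and $r\in[0,1]$. With $e_\vartheta=(\cos\vartheta,\sin\vartheta)^T$, solve $\nabla\tilde F(v^0)=2^je_\vartheta$. Let $v$ minimize $\tilde F$ on the line $e_\vartheta^Tv=e_\vartheta^Tv^0+2^{1-j}r$, and return $p=v_1y+v_2b$.

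For a matrix $V$ with $n$ rows, define
$$\Gamma(V)=E\,[\varphi(V\xi)(\xi\xi^T-I)].$$
This is the Gaussian average of the Hessian of $\varphi(V\,\cdot)$. Below, $c_0$ is the absolute constant from Lemma 3.5.

**Algorithm 2.1.**

*Step 1.* Set $\sigma=N^{-9}$, $\delta=N^{-2c_0-3}$, $s=\lceil\ell^C\rceil$, $H=2^{-2P}I$, $\bar x=0$ and $k=0$.

*Step 2.* Draw a new center $\bar x$ from $\pi_k$. If $k=12P$, return $\bar x$. Otherwise set $G=\delta H$.

*Step 3.* For $w=\lceil n^{2/3}\rceil,\ \lceil n^{1/3}\rceil,\ 1$ in turn, perform $\lceil Cn^{1/3}\ell\rceil$ rounds of (a)–(d).

- (a) Form an $n\times w$ matrix $S$ with one random sign in a random position of each row, and zeros elsewhere [4]. Let $B$ be upper triangular with $B^TGB=I$. Let $X$ be $BS$ with its zero columns removed.
- (b) Find a square matrix $A$ such that $V=XA$ satisfies $\|\Gamma(V)-I\|\le1/4$.
- (c) Draw $x',x''$ from $\pi_k$ and Gaussian vectors $\xi_1,\dots,\xi_s$, all independently. Store $z=\sigma(x'-\bar x)$, $b=\sigma^2(x''-\bar x)$ and $V\xi_1,\dots,V\xi_s$.
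- (d) Repeat the following trial until $N^C$ consecutive trials are rejected. With random signs, put $y=z+s^{-1/2}\sum_i\pm V\xi_i$ and obtain $p$ from Procedure 2.1. Let $1/\omega$ be the largest value of $(x-\bar x)^TM(p)(x-\bar x)$ among $N$ new points $x$ drawn from $\pi_k$. If $\det(G+\omega M(p))\ge2\det G$, add $\omega M(p)$ to $G$. Otherwise, or if no $p$ was returned, reject.

*Step 4.* Replace $H$ by the sum of the accepted terms, discard the old record, increase $k$ by one and go to Step 2.

**Remark.** (1) The matrices $B$, $X$ and $V$ are also recomputed on demand. (2) Step 3(b) approximates the minimal mean width position of convex geometry [7]. (3) The matrix $A$ has $w^2$ entries, while the record holds about $n/w$ vectors. Balancing these gives $w=n^{2/3}$.

## 3. Convergence analysis

We work under the following assumption.

**Assumption 3.1.** The integer $P\ge\log_2n$ is known, and:

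(i) $J(x)$ is symmetric, $0\preceq J(x)\preceq2^PI$ and $\|J(x)-J(y)\|\le2^P\|x-y\|$ for all $x,y$;

(ii) system (1.1) has a solution of norm at most $2^P$;

(iii) at a point with $O(P)$-bit coordinates, $g$ can be evaluated to any prescribed accuracy $2^{-O(P)}$, and the same request always receives the same answer.

By adding equations $x_i=0$ and increasing $P$ accordingly, we may assume that $n$ and $P$ exceed any absolute constant. We first analyze exact arithmetic and exact sampling. Lemma 3.6 removes these idealizations.

We begin with an inequality for tensors $T\in E_1\otimes\cdots\otimes E_m$, where the $E_i$ are Euclidean spaces. For a set $I$ of factors, let $T_I$ be the matrix obtained by taking those factors as rows, and put $\rho_I=T_IT_I^T$. For $i<j$, contract all other factors with independent Gaussian vectors. Let $a_{ij}(T)$ be the expected norm $\|\cdot\|_*$ of the resulting matrix.

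The next proof is modeled on the pendant-pair argument for minimum cuts [18]. Inequality (3.1) is a form of the monogamy of quantum entanglement; compare [11].

**Lemma 3.1.** *Let $m\ge2$, $\dim E_i\le w$ and $\theta_1,\dots,\theta_m>0$. If $\|\rho_i\|\le\theta_i$ for all $i$ with at most one exception, then*
$$\|T\|_F^2\le(Cm^3\ln2w)^{m-2}\sum_{i<j}\max(\theta_i,\theta_j)^{1/2}a_{ij}(T).$$

**Proof.** An orthogonal projector applied to one factor increases no $a_{ij}$; for a contracted factor this is Jensen's inequality. It also does not increase $\rho_i$ for any other factor $i$.

For $m=2$, use $\|T\|_F^2\le\|T\|\,\|T\|_*$. Let $m\ge3$, and number the factors so that the exception, if any, is $m$.

For $i<m$, let $\Pi_i$ be the spectral projector of $\rho_{im}$ for eigenvalues above $10m\theta_i$. It acts on the factors $i$ and $m$. Write $\Pi_i=UU^T$ for an isometry $U=\sum_lA_l\otimes e_l$, where $(e_l)$ is an orthonormal basis of $E_m$. Taking the partial trace over $E_m$ in $\Pi_i\preceq\rho_{im}/(10m\theta_i)$ gives $\sum_lA_lA_l^T\preceq I/(10m)$. If $A'_l$ are the corresponding matrices for $j\ne i$, then
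$$\|\Pi_i\Pi_j\|=\Big\|\sum_lA_l^T\otimes A'_l\Big\|\le\Big\|\sum_lA'_lA_l'^T\Big\|^{1/2}\Big\|\sum_lA_lA_l^T\Big\|^{1/2}\le\frac1{10m}. \tag{3.1}$$
Hence $\|\sum_i\Pi_i\|\le1.1$, and $\sum_i\|\Pi_iT\|_F^2\le1.1\|T\|_F^2$.

Contract factor $m$ with a Gaussian vector, and denote the result by a prime. View $R_i=((I-\Pi_i)T)'$ as a matrix with rows indexed by factor $i$. A $d_1\times d_2$ Gaussian series $\sum_l\xi_lD_l$ has norm at least $t$ with probability at most $(d_1+d_2)e^{-t^2/2v}$, where $v$ is the larger of $\|\sum D_lD_l^T\|$ and $\|\sum D_l^TD_l\|$ [19]. For $R_i$ these two norms are at most $\theta_i$ and $10m\theta_i$. Therefore
$$(E\|R_i\|^4)^{1/2}\le Cm^2\theta_i\ln2w.$$

Let $Q_i$ be the spectral projector of $\rho_i(T')$ for eigenvalues above $L\theta_i$. Its rank is at most $\|T'\|_F^2/(L\theta_i)$, so
$$\|Q_iT'\|_F\le\|(\Pi_iT)'\|_F+(L\theta_i)^{-1/2}\|T'\|_F\|R_i\|.$$
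Since $E\|T'\|_F^4\le3\|T\|_F^4$, the choice $L=Cm^3\ln2w$ gives
$$\sum_{i<m}E\|Q_iT'\|_F^2\le1.5\,\|T\|_F^2. \tag{3.2}$$

The $Q_i$ commute. For $K\subset\{1,\dots,m-1\}$, let $T'_K$ be obtained by applying $Q_i$ for $i\in K$ and $I-Q_i$ otherwise. These parts are orthogonal, and the left side of (3.2) equals $\sum_K|K|\,E\|T'_K\|_F^2$. Thus
$$\sum_{|K|\le1}E\|T'_K\|_F^2\ge\tfrac14\|T\|_F^2.$$
Each of these $m$ parts satisfies the induction hypothesis with the numbers $L\theta_i$. Also $E\,a_{ij}(T'_K)\le a_{ij}(T)$. The constant therefore grows by at most $4m\sqrt L$. □

**Lemma 3.2.** *Let $\psi:R^w\to R$ be convex and $2w$-Lipschitz, with bounded continuous Hessian and $E\nabla^2\psi(\xi)\preceq2I$. Let $\Psi_d$ be the component of degree $d\ge1$ in the Hermite expansion of $\nabla^2\psi$. Then*
$$E\|\Psi_d\|_F^2\le w\,(2d\ln2w)^{Cd}.$$

**Proof.** The Hermite expansion of $\nabla\psi$ gives the crude bound
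$$E\|\Psi_j\|_F^2\le4w^2(j+1),\qquad j\ge0. \tag{3.3}$$
Let $Q_1,Q_2$ be orthogonal projectors of ranks $n_1,n_2\ge1$. For $|r|\le1$, Mehler's formula shows that $\sum_jr^j\Psi_j(\xi)$ is an average of Hessians. It is therefore positive semidefinite, with mean at most $2I$. By Cauchy–Schwarz,
$$E\Big\|\sum_jr^jQ_1\Psi_jQ_2\Big\|_*\le2\sqrt{n_1n_2}.$$

We extract a coefficient as in the proof of the K-convexity bound [17]. For $|r|\le1/2$, truncation at degree $D=\lceil Cd\ln2w\rceil$ changes the left side by at most $1$, by (3.3). A polynomial of degree $D$ bounded by $1$ on $[-1,1]$ has $d$th coefficient at most $D^d/d!$ (V. Markov's inequality). By duality, this also holds for coefficients in a normed space. Hence
$$E\|Q_1\Psi_dQ_2\|_*\le3\sqrt{n_1n_2}\,(2D)^d/d!.$$

Let $T=E\nabla^{d+2}\psi(\xi)$, defined by integration by parts. This tensor is symmetric, and $E\|\Psi_d\|_F^2=\|T\|_F^2/d!$. Averaging over random signs $\epsilon_i$ gives the polarization identity
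$$T(\cdot,\cdot,\xi_1,\dots,\xi_d)=d^{d/2}E_\epsilon\Big[\epsilon_1\cdots\epsilon_d\,\Psi_d\Big(d^{-1/2}\sum_i\epsilon_i\xi_i\Big)\Big].$$
Note that $d^{d/2}\le d!$. So, if $\tilde T$ is obtained by projecting each factor $i$ of $T$ onto a subspace of dimension $n_i$, symmetry gives
$$a_{ij}(\tilde T)\le3\sqrt{n_in_j}\,(2D)^d\quad\text{for all } i<j. \tag{3.4}$$

Put $\Omega=\|T\|_F^2=\operatorname{tr}\rho_1$. Split $R^w$ into the spectral subspaces of $\rho_1$ for the intervals $(\theta/2,\theta]$, where $\theta=2^{-j}\Omega$ and $0\le j\le\lceil\log_2w\rceil$. Extend the last interval to include zero. Each subspace has dimension at most $2\Omega/\theta$.

This splits $T$ into at most $(C\ln2w)^{d+2}$ orthogonal blocks. Each block satisfies $\|\rho_i\|\le\theta_i$ and $\max(\theta_i,\theta_j)n_in_j\le2\Omega w$. Applying Lemma 3.1 and (3.4) to every block, we obtain $\Omega\le(2d\ln2w)^{Cd}\sqrt{\Omega w}$, which proves the claim. □

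Now fix $k$ and write $u=u_k$ and $\pi=\pi_k$. By John's theorem, there are linear coordinates in which
$$K_k=\{u\le\min u+1\}$$
contains a unit ball and lies in the concentric ball of radius $n$. Lemmas 3.3–3.6 use these *reference coordinates*, with $H$, $G$ and $M(p)$ transformed as quadratic forms. The algorithm does not need to know these coordinates.

**Lemma 3.3.** *Let $\pi^*(x)=\max_{\|v\|\le1/n}\pi(x+v)$, and draw $x$ from $\pi$.*

*(i) With probability at least $1-e^{-N}$, we have $u(x)\le\min u+N^2$, and $x$ is within $N^3$ of the minimizer of $u$.*

*(ii) We have $\int_0^\infty\operatorname{area}\,\partial\{\pi^*>t\}\,dt\le11n$.*

*(iii) For every unit vector $v$ and every real $a$, $\Pr(|v^Tx-a|\le\varepsilon)\le11n\varepsilon$.*

*(iv) With probability at least $1-N^{-2}$, the center $\bar x=x$ satisfies the bounds in (i) and*
$$N^{-5}\|y\|\le\nu_t(y)\le N^5\|y\|,\qquad1\le t\le2. \tag{3.5}$$

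**Proof.** Subtract $\min u$ from $u$. Put $\Lambda=\int e^{-u}\ge\operatorname{vol}(K_k)/e$. By convexity, $\operatorname{vol}\{u\le t\}\le t^n\operatorname{vol}K_k$ for $t\ge1$. Hence
$$\Pr(u>t)\le e\int_t^\infty r^ne^{-r}dr.$$
Also $u\ge r/(2n)$ at distance $r\ge2n$ from the minimizer. This proves (i).

For (ii), put $t'=\max(t,1)$. The $1/n$-neighborhood of $\{u<t\}$ lies in a copy of $\{u\le t'\}$ dilated by $1+1/n$. The surface area of a convex body containing a unit ball is at most $n$ times its volume. So the integral is at most
$$\frac{en}{\Lambda}\int_0^\infty e^{-t}\operatorname{vol}\{u\le t'\}\,dt\le e(1+e)n\le11n.$$

By the coarea formula, it follows that $\int\|\nabla\pi\|\le11n$. Every one-dimensional marginal density is therefore at most $5.5n$, which gives (iii).

The same estimate gives $\int(\pi(x)-\pi(x+v))_+dx\le5.5n\|v\|$. Thus $\Pr(u(x+v)>u(x)+1/2)\le15n\|v\|$. Apply this to the vectors $\pm\sqrt nN^{-5}e_i$, whose convex hull contains the ball of radius $N^{-5}$. With probability at least $1-30n^{5/2}N^{-5}$, we get $F\le1$ on that ball. On the other hand, (i) implies $F(y)\ge\|y\|/n-2-2N^2$. These two bounds give (3.5). □

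We call a center *good* if it has the properties in (iv). The next lemma shows that the $s+2$ vectors stored in a round reveal most of the range of $X$.

**Lemma 3.4.** *Suppose that $\bar x$ is good. Let*
$$Y=E\,[M(p)/\operatorname{tr}M(p)],$$
*where the expectation is over one trial of Step 3(d), and a trial without $p$ contributes zero. With probability at least $1/2$ over Step 3(c), the range of $X$ has a subspace of codimension at most $w/4$ on which $x^TYx\ge N^{-c_1}\|x\|^2$. The absolute constant $c_1$ does not depend on $c_0$.*

**Proof.** We may let $w$ denote the actual number of columns of $X$. Define
$$\psi(\xi)=\int_0^1\varphi(z+\tau b+V\xi)\,d\tau.$$
For a unit vector $v$, Jensen's inequality and homogeneity give
$$\varphi(Vv)\le\frac{E\varphi(V\xi)}{E|v^T\xi|}=\frac{\operatorname{tr}\Gamma(V)}{E|v^T\xi|}\le2w.$$
So $\psi$ is $2w$-Lipschitz and $\|V\|\le2wN^5$. Almost surely the affine space $z+\operatorname{span}(b,V)$ misses the origin. Hence $\psi$ has bounded continuous Hessian.

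Outside an event of exponentially small probability, Lemma 3.3 gives $\|b\|\le\sigma/n$ and $\varphi(z)+\varphi(b)\le1/20$, and all $\|\xi_i\|\le N$. We exclude this event. Then $\psi$ is uniformly within $1/20$ of $\varphi(V\,\cdot)$, and
$$0.7I\preceq E\nabla^2\psi\preceq1.3I. \tag{3.6}$$

*Truncation.* Let $0<\varepsilon\le\sigma$. Call $x$ *exceptional* for $t$ if
$$\|x\|<\varepsilon\quad\text{or}\quad b^T\nabla^2\nu_t(x)b<\frac{\varepsilon^2}{n}\operatorname{tr}\nabla^2\nu_t(x).$$
Write
$$\int_1^2\!\!\int_0^1\nabla^2\nu_t(z+\tau b+V\xi)\,d\tau\,dt=Z(\xi)+R(\xi),$$
where $R$ is the contribution of exceptional points. The total change in the slope of $\nu_t$ along $b$ is at most $2\nu_t(b)$. Therefore $\operatorname{tr}Z\le n/\varepsilon^2$.

For fixed $b,\tau,\xi$, the density of $z+\tau b+V\xi$ is at most
$$\sigma^{-n}\pi^*\big(\bar x+(x-V\xi)/\sigma\big),$$
which does not depend on $b$. By the divergence theorem and (3.5), the integral of $\operatorname{tr}\nabla^2\nu_t$ over a convex body is at most $N^5$ times its surface area. By Lemma 3.3(ii), its integral against the displayed function is thus at most $11nN^5/\sigma$.

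For fixed $x$, apply Lemma 3.3(iii) to a leading eigenvector of $\nabla^2\nu_t(x)$. The second exceptional condition then has probability at most $11n\varepsilon/\sigma^2$ over $b$. The ball $\|x\|<\varepsilon$ contributes at most $enN^5\varepsilon^{n-1}/\sigma^n$, by the same surface estimate and $\pi^*\le1/\Lambda$.

By Markov's inequality, with probability at least $0.9$ over $(z,b)$,
$$E_\xi\operatorname{tr}(V^TRV)\le\mathrm{poly}\cdot\varepsilon, \tag{3.7}$$
where the polynomial does not depend on $\varepsilon$.

*Averaging over the stored subspace.* Fix such $z,b$. Put $W=V^TZV$ and $D=2\lceil\ell\rceil$, and denote Hermite components by subscripts.

Let $q$ be a matrix-valued Hermite polynomial of degree $d\le D$ with $E\|q\|_F^2=1$. Gaussian hypercontractivity gives $E\|q\|_F^4\le9^d$. Since $\|q\|_F^2$ has degree $2d$, (3.3) yields $E[\operatorname{tr}\nabla^2\psi\;\|q\|_F^2]\le\mathrm{poly}$. As $0\preceq V^TRV\preceq\nabla^2\psi$, Cauchy–Schwarz and (3.7) give
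$$|E\langle V^TRV,q\rangle|\le\mathrm{poly}\cdot\sqrt\varepsilon.$$
Choose $\varepsilon=1/\mathrm{poly}$ small enough. By (3.6) and Lemma 3.2,
$$EW\succeq\tfrac13I,\qquad E\|W_d\|_F^2\le w\ell^{Cd}\ \ (1\le d\le D),\qquad E\|W\|_F^2\le\mathrm{poly}.$$

Let $\bar W$ be the average of $W(s^{-1/2}\sum_i\pm\xi_i)$ over all signs. Two independent choices of signs give Gaussian vectors with a correlation $r$ satisfying $Er^d=0$ for odd $d$ and $Er^d\le(d/s)^{d/2}$ for even $d$. Consequently
$$E\|\bar W-EW\|_F^2=\sum_{d\ge1}Er^d\,E\|W_d\|_F^2\le w\sum_{d=1}^D\ell^{Cd}(d/s)^{d/2}+(D/s)^{D/2}\,\mathrm{poly}.$$
This is at most $w/1000$ when $s$ is a sufficiently large power of $\ell$. So, with probability at least $0.85$, at most $w/4$ eigenvalues of $\bar W$ are below $1/6$.

*Comparison with Procedure 2.1.* Fix the signs, and let $y=z+V\xi$ be the resulting vector. It remains to prove that
$$Z(\xi)\preceq\mathrm{poly}\cdot E\,[M(p)/\operatorname{tr}M(p)\mid y]. \tag{3.8}$$
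We may suppose that some point $x=y+\tau b$ is not exceptional. Since $\nabla^2\nu_t(x)x=0$, the vectors $y,b$ then span a parallelogram of area at least $\varepsilon^2/\sqrt n$. The original and reference norms differ by factors $2^{O(P)}$, so the procedure returns a point.

Let $(a_1,a_2)$ be the gradient of $v\mapsto\nu_t(v_1y+v_2b)$ at $(1,\tau)$, and let $\vartheta$ be its angle. Homogeneity gives $a_1+\tau a_2=\nu_t(x)$ and $a_1'=-\tau a_2'$. Hence, at points that are not exceptional,
$$b^T\nabla^2\nu_t(x)b\;d\tau=\frac{a_1^2+a_2^2}{\nu_t(x)}\,d\vartheta\le\mathrm{poly}\cdot d\vartheta.$$
Let $p(\vartheta,t)$ be the point of the plane where $\tilde F=t$ and $\nabla\tilde F$ has angle $\vartheta$. By (2.1),
$$Z(\xi)\preceq\mathrm{poly}\int_1^2\!\!\int_0^{2\pi}\frac{M(p(\vartheta,t))}{\operatorname{tr}M(p(\vartheta,t))}\,d\vartheta\,dt.$$

For fixed $\vartheta$, the function $\chi(h)=\min\{\tilde F(v):e_\vartheta^Tv=h\}$ is convex. Let $h_j$ solve $\chi'(h_j)=2^j$. The procedure chooses $h$ uniformly in $[h_j,h_j+2^{1-j}]$. If $\chi(h)\in[1,2]$ and $2^j\le\chi'(h)<2^{j+1}$, then $|j|=O(P)$, and convexity puts $h$ in this interval. Thus the level $t=\chi(h)$ has density at least $1/(CP)$ on $[1,2]$.

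This proves (3.8). Averaging it over the signs gives $\bar W\preceq\mathrm{poly}\cdot V^TYV$, and the lemma follows from $\|V\|\le\mathrm{poly}$. □

We next show that the quality of the preconditioner does not deteriorate from one stage to the next.

**Lemma 3.5.** *There is an absolute constant $c_0$ with the following property. Suppose that $\bar x$ is good and $N^{-c_0-3}I\preceq H\preceq N^{c_0+3}I$. With probability at least $1-N^{-2}$, Step 3 accepts $O(n\ell)$ terms, and their sum $H^+$ satisfies*
$$N^{-c_0}I\preceq H^+\preceq N^{c_0}I.$$

**Proof.** Put $\lambda_j=N^{-(c_1+17)j}$ and $c_0=3(c_1+17)+1$. At all times $G\succeq\delta H\succeq N^{-3c_0-6}I$.

Call a trial *regular* if $N^{-7}\le\operatorname{tr}(\omega M(p))\le N^4$. By Lemma 3.3(i) and (iii), given $p$, a trial is regular except with probability $2^{-N}+Ne^{-N}$. After $m$ regular terms have been accepted,
$$2^m\le\det G/\det(\delta H)\le\big((1+mN^4)N^{3c_0+6}\big)^n.$$
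Thus, apart from an exponentially small probability, there are poly trials, $m=O(n\ell)$, and $G\preceq N^6I$ throughout.

Suppose that the acceptance probability exceeds $N^{-3c_0-10}$. Then $N^C$ consecutive rejections are exponentially unlikely. We may therefore assume that every round ends with acceptance probability at most this number.

A rejected trial has $\operatorname{tr}(G^{-1}\omega M(p))<1$. For a regular trial, this trace is at most $N^{3c_0+10}$. At the end of a round, its expectation restricted to regular trials is thus at most $2$. It follows that
$$G\succeq N^{-8}Y. \tag{3.9}$$

Let $w_1,w_2,w_3$ be the three values of $w$, and put $r_0=n$, $r_1=64w_1$, $r_2=64w_2$ and $r_3=0$. We claim that, after the rounds with $w=w_j$, at most $r_j$ eigenvalues of $G$ are below $\lambda_j$.

Suppose that such a round starts with $r>r_j$ eigenvalues below $\lambda_j$. Let $\Pi$ be the spectral projector of $B^TB$ for eigenvalues above $1/\lambda_j$; it has rank $r$. Expanding in the random signs gives
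$$E\,S^T\Pi S=\frac rwI,\qquad E\Big\|S^T\Pi S-\frac rwI\Big\|_F^2\le2r.$$
With probability at least $1/12$, at least $3w/4$ eigenvalues of $S^T\Pi S$ are at least $1/2$. This follows from Markov's inequality if $r>64w$, and from the Paley–Zygmund inequality if $w=1$. Since $\|S\|^2\le n$, we then have $x^TGx\le2n\lambda_j\|x\|^2$ on a subspace of the range of $X$ of dimension at least $3w/4$.

Combine this with Lemma 3.4 and (3.9), and let $G^+$ be the matrix at the end of the round. With probability at least $1/24$, there is a subspace of dimension $d\ge w/2$ on which
$$x^TGx\le2n\lambda_j\|x\|^2,\qquad x^TG^+x\ge N^{-c_1-8}\|x\|^2.$$
Call such a round successful.

Put $\lambda=\lambda_{j-1}/n$ and $\Delta(G)=\ln\det(I+\lambda G^{-1})$. This quantity is nonnegative and decreases as $G$ increases. By the claim for $j-1$, it is $O(r_{j-1}\ell)$ when the rounds with $w=w_j$ begin.

In a successful round, let the columns of $U$ be a basis of the subspace. With $D=G^+-G$, put $G'=G+DU(U^TDU)^{-1}U^TD$. Then $G\preceq G'\preceq G^+$, the difference $G'-G$ has rank $d$, and $G'$ agrees with $G^+$ on the subspace. Therefore
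$$\frac{\det G'}{\det G}\ge\Big(\frac{N^{-c_1-8}}{2n\lambda_j}\Big)^d,\qquad\frac{\det(G'+\lambda I)}{\det(G+\lambda I)}\le\Big(\frac{2N^6}{\lambda}\Big)^d.$$
So $\Delta$ falls by at least $d\ln(N^3/4n^2)\ge w_j/2$.

There can be only $O(r_{j-1}\ell/w_j)=O(n^{1/3}\ell)$ successful rounds. The Chernoff bound now proves the claim, with failure probability at most $N^{-3}$ for each $j$.

At the end, $\lambda_3I\preceq G\preceq N^6I$. Subtracting $\delta H\preceq N^{-c_0}I\preceq\frac12\lambda_3I$ completes the proof. □

**Lemma 3.6.** *Suppose that the centers are good and that the bounds on $H$ and $G$ in Lemma 3.5 and its proof hold. Then each operation of Algorithm 2.1 can be implemented with poly evaluations and $O(n^{4/3}P)$ bits in addition to the records. The probability of an error, and the total variation error of each sample, can be made smaller than any fixed inverse power of $N$.*

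**Proof.** *Linear algebra.* An entry of $M(p)$ is obtained to accuracy $2^{-CP}$ from $O(1)$ evaluations, by a difference quotient. By Assumption 3.1(iii), the rounded entries define fixed symmetric matrices $H$ and $G$. Each of their entries can be recomputed from the records alone, without using any earlier preconditioner.

After scaling to integers, a minor has $O(nP)$ bits. To compute it modulo a prime between $n$ and $N^3$, compute the traces of the powers of the submatrix by repeated matrix–vector products, and use Newton's identities. This needs $O(n)$ stored residues. The Chinese remainder theorem then recovers the minor. See [12] for related small-space algorithms.

If $G_j$ is the leading $j\times j$ block of $G$, the nonzero part of column $j$ of $B$ is
$$(\det G_j/\det G_{j-1})^{1/2}\,G_j^{-1}e_j.$$
Its entries are therefore available from minors, one at a time. The same applies to $H$.

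*Problems in one or two variables.* Consider $u$ or $F$ on a line. By bisection, find its minimizer and the points where the absolute value of its derivative crosses successive powers of $1+\eta$. A Riemann sum gives its excess over the minimum, with relative error $\eta$ and additive error $2^{-CP}$. The cost is polynomial in $P/\eta$, and only $O(1)$ additional numbers are stored.

This computes $\nu_t$ and $\varphi$ with relative error $O(\eta)$. It also samples $\pi$ on a line with total variation error $O(\eta)$. Procedure 2.1 is carried out by two nested bisections.

*Sampling.* We use the following result [13, Theorem 1.1]. Suppose that a logconcave density has mean square distance at most $R^2$ from its mean, and that its level sets of probability at least $1/8$ contain balls of radius $r$. Start hit-and-run from a distribution whose density ratio is at most $L$. Then it reaches total variation distance $\beta$ in a number of steps polynomial in $n$, $R/r$, $\ln L$ and $\ln(1/\beta)$.

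In the coordinates given by $H$, Lemma 3.3(iii) and the tail bound in its proof give $R/r\le\mathrm{poly}$. Start uniformly in a ball of radius $2^{-CP}$ around the latest center. There $u\le2N^2+3$, because $u_k\le2u_{k-1}$ and $\min u_k\le1$. Hence $\ln L\le\mathrm{poly}$.

*Step 3(b).* For a small $\kappa=1/\mathrm{poly}$, consider
$$\Theta(A)=E\varphi(XA\xi)+\kappa\|A^{-1}\|_F^2-\ln|\det A|.$$
The singular values of $X$ lie between $1/\mathrm{poly}$ and poly. So $|\Theta|$, $\|A\|$ and $\|A^{-1}\|$ are at most poly on the set $\{\Theta\le\Theta(I)\}$.

Let $D$ be symmetric with $\|D\|_F=1$. The derivative of $\Theta(Ae^{tD})$ at $t=0$ is
$$\langle\,\Gamma(XA)-I-2\kappa A^{-1}A^{-T},\,D\,\rangle. \tag{3.10}$$
Differentiating the Gaussian density twice shows that the second derivative is at most poly for $|t|\le1$. Estimate $\Gamma$ by a sample mean and take gradient steps of length $1/\mathrm{poly}$, starting from $A=I$. After poly steps, the gradient in (3.10) has Frobenius norm at most $1/8$.

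At that point $\Gamma(XA)\succeq\frac78I$. Integration by parts gives $v^T\Gamma(XA)v\le\varphi(XAv)$ for unit $v$. Hence $\|A^{-1}\|\le2N^5\|X\|$, independently of $\kappa$. For small enough $\kappa$, this yields $\|\Gamma(XA)-I\|\le1/4$. The computation stores $O(w^2+n)$ numbers.

*Rounding.* The Hessians of $u$ and $F$ have condition numbers and Lipschitz constants $2^{O(P)}$. So do the factorizations above, and the maps that produce $p$ and $\omega M(p)$ are $2^{O(P)}$-Lipschitz. With $CP$ bits per number, their errors are absorbed by the slack in Lemmas 3.4 and 3.5. The iteration for $A$ already tolerates errors $1/\mathrm{poly}$.

Rounding errors are not amplified along hit-and-run. Its transition density from $x$ to $y$ is proportional to $\pi(y)\|x-y\|^{1-n}$ divided by the integral of $\pi$ along the line through $x$ and $y$. Moving $x$ by $\eta$ changes this law by at most $2^{O(P)}\sqrt\eta$ in total variation, as is seen by treating steps shorter than $\sqrt\eta$ separately. With $\eta=2^{-CP}$, the exact and rounded walks can thus be coupled to jump to the same point at every step, except with negligible probability. □

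We can now state the main result.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. With probability at least $2/3$, Algorithm 2.1 returns a point $x$ with $\|g(x)\|\le2^{-P}$. It can be implemented with*
$$(nP)^{O(1)}\ \text{evaluations of } g\qquad\text{and}\qquad O\big(n^{4/3}P\ln^{C}(nP)\big)\ \text{bits of storage}.$$
*It uses no values of $f$ or $J$, and it reads each random bit only once.*

**Proof.** By Assumption 3.1, the set $K_0$ contains the ball $\|x\|\le2^{P-1}$ and lies in the ball $\|x\|\le2^{P+1}$. So the initial $H$ satisfies the hypothesis of Lemma 3.5.

For every $k$, we have $0\le u_k\le u_{k+1}\le2u_k$ and $\min u_k\le1$. By convexity, $K_{k+1}$ lies in a translate of $2K_k$, and $K_k$ lies in a translate of $4K_{k+1}$. Consecutive squared reference norms therefore differ by a factor at most $16n^2\le N^3$. Thus the conclusion of Lemma 3.5 at stage $k$ gives its hypothesis on $H$ at stage $k+1$.

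By Lemmas 3.3, 3.5 and 3.6, all stages succeed and all centers are good with probability at least $2/3$. The returned point then has $u_{12P}(x)\le1+N^2$. Since $N\le2^{2P}$,
$$\|g(x)\|^2\le2^{P+1}f(x)\le2^{1-7P}(1+N^2)\le2^{-2P}.$$

There are $12P$ stages, each using poly evaluations. A record contains $O(n^{1/3}\ell s)$ vectors and $O(n\ell)$ terms, and each term needs $O(P+s)$ bits. At most two records are kept at once. Together with Lemma 3.6, this gives the storage bound. A run that would exceed either bound is stopped and counted as a failure. □

## 4. Final remarks

The proof uses that $g$ is a fixed gradient map in two ways. Repeatability lets the record regenerate the same matrix. Symmetry lets Lemma 3.2 treat any two factors of a Hermite coefficient as the indices of the Hessian. A general separation oracle has no such structure, so Theorem 3.1 is consistent with the lower bounds in [1,21].

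We do not know whether the exponent $4/3$ can be lowered to $1$, or whether the result extends to monotone systems with nonsymmetric Jacobians. We report no numerical experiments, since the polynomial in Theorem 3.1 is far too large for the method to compete with those of [6,9].
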